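# The Exact Trade-off Between Side Information and Measurements for Uniform Phase Retrieval

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adding a known reference before magnitudes are recorded makes phase retrieval easier. We determine how many measurements such side information can save. Suppose that one freely designed system must recover every signal whose energy at the detector is at most $1/\sigma^2$ times that of the reference. We prove that the least number of measurements is, to within one, $n+\lfloor (n+1)/(1+\sigma^2)\rfloor$ in $\mathbb R^n$ and $2n+\lfloor (n+1)/(1+\sigma^2)\rfloor$ in $\mathbb C^n$. For real signals and fixed $\sigma,\varepsilon>0$, a further $\varepsilon n$ measurements allow polynomial-time recovery under arbitrary noise, with noise amplification independent of $n$. We also show that at low oversampling a real Gaussian system needs far more reference energy than the optimum.**

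## I. Introduction

### A. Overview

In *phase retrieval with side information*, a signal $x$ is to be estimated from

$$y=|Ax+b|+e, \tag{1}$$

where $A$ is a known $m\times n$ matrix, $b$ is a known reference, and $e$ is noise. Asif and Hegde [1] solve this problem by a linear initialization followed by alternating minimization. Their analysis takes $A$ Gaussian and $b$ i.i.d., and for unstructured signals it needs an unspecified multiple of $n$ measurements. In their experiments, about $6n$ Gaussian measurements suffice without a reference, and about $3n$ with a strong one.

Reference energy can thus be exchanged for measurements. We ask for the best possible rate of exchange, over all matrices, references and algorithms.

Two extremes are understood. Recovering all of $\mathbb R^n$ takes exactly $2n$ measurements, and all of $\mathbb C^n$ takes exactly $3n$ [2]. On the other hand, the $n$ numbers $|x_i+1|$ determine every real signal in the unit ball, but this reference has $n$ times the energy of a unit signal. The setting of [1], where the two energies are comparable, lies in between.

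### B. Our contributions

Our main result, Theorem IV.2, gives the whole curve. Consider recovering *every* $x$ with $\sigma\|Ax\|\le\|b\|$ from noiseless data. The infimum of the energy ratios $\sigma^2$ at which some system can do so is

$$\frac{2n-m}{m-n+1}\quad(\text{real},\ n\le m\le 2n),\qquad \frac{3n-m}{m-2n+1}\quad(\text{complex},\ 2n\le m\le 3n).$$

At equal energies, the limit is about $3n/2$ measurements for real signals and $5n/2$ for complex ones. Corollary IV.3 quantifies how far apart indistinguishable signals must be below the limit.

For real signals and fixed $\sigma$, we come within $\varepsilon n$ of the limit with a stable polynomial-time decoder (Theorem IV.7). If only each *fixed* signal must be recovered, with high probability, the same decoder needs $(1+\varepsilon)n$ measurements. The term $n/(1+\sigma^2)$ is therefore the price of a uniform guarantee.

Finally, we examine uniform recovery in the real random model of [1] (Proposition V.1). When $m/n\to\alpha$ and $\alpha$ is near 1, a Gaussian reference needs an energy ratio of order $(\alpha-1)^{-3}$. Random signs achieve the optimal order $(\alpha-1)^{-1}$.

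Our optimal systems are designed, and their rows have unequal norms. The decoder's constants deteriorate rapidly as $\varepsilon\to0$, and we make no claim about its practical performance.

## II. Background

Without a reference, $2n-1$ measurements are necessary and sufficient to determine all real signals up to sign [3]. The closest work to ours is by Gao, Sun, Wang and Xu [2], whose counts $2n$ and $3n$ are the endpoint $\sigma\to0$ of our curve. We use their injectivity criterion, (3) below, and their idea of cancelling entries of the reference. Their argument does not control the size of the resulting signals, which is the issue here. To our knowledge, the intermediate trade-off was unknown.

Strong references are known to help algorithms. Huang and Xu [4] prove strong convexity of the intensity loss for a sufficiently strong, well-spread reference and $Cn\log n$ complex Gaussian measurements. Sparse signals are treated in [5]. For a fixed real signal, lattice reduction succeeds with $n+1$ Gaussian measurements, but its guarantee requires exponentially small noise [6].

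Our lower bound uses the sequential sampler for projection determinantal processes [7]. Estimates with the same ratio as in Lemma IV.1 are known in subset selection and volume sampling [8], [9], and they cover vectors orthogonal to the given subspace. We include a proof for arbitrary vectors. Our decoder borrows the strategy of linear-algebraic list decoding [10]: confine the candidates to a block-structured subspace, then shrink it by further linear checks. Lemma IV.5 is a standard net argument, of the kind used for erasure-robust frames [11].

## III. Phase retrieval with a limited reference

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. A *design* is a pair $(A,b)$, with $A\in\mathbb F^{m\times n}$ of rank $n$ and $b\in\mathbb F^m$ nonzero. Define

$$\Omega_\sigma=\{x\in\mathbb F^n:\sigma\|Ax\|\le\|b\|\},$$

$$\sigma_*(A,b)=\inf\{\sigma>0:\ x\mapsto|Ax+b|\text{ is injective on }\Omega_\sigma\},$$

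with $\inf\emptyset=\infty$. Both energies are measured at the detector, so rescaling $A$ or $b$ does not change $\sigma_*$.

We now describe the real design used for stable recovery. Its parameters are $\beta>0$, an integer $q\ge6$ and a constant $L\ge1$. Put $\theta=1/(1+\beta^2)$. Let $N$ be the least multiple of $q^2$ exceeding $n$, and let $E$ map $\mathbb R^n$ isometrically into $\mathbf 1^\perp\subset\mathbb R^N$. Encode $x$ as

$$w=\sqrt N\,Ex+\beta\mathbf 1 .$$

The image $\mathcal C$ of the unit ball is convex, has diameter $2\sqrt N$, and satisfies

$$\textstyle\sum_i w_i=\beta N,\qquad \|w\|^2\le(1+\beta^2)N\qquad(w\in\mathcal C). \tag{2}$$

Divide the coordinates into blocks of length $q^2$. We take three groups of measurements.

(a) *Direct readings:* $|w|$.

(b) *Checks:* $|Bw+L\mathbf 1|$ and $|Bw-L\mathbf 1|$. The vector $Bw$ consists of the local checks, obtained by applying a $q\times q^2$ matrix $H$ to each block, and the global checks $Gw$, where $G$ has $6N/q$ rows.

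(c) *Selectors:* $|G'w+L\mathbf 1|$, where $G'$ has $\lceil(\theta+5/q)N\rceil$ rows.

The matrices and a threshold $c_0$ are chosen in Section IV. Groups (b) and (c) will be attenuated by a constant factor, so that almost all the reference energy is spent on (a). Write $Y(w)$ for the vector of all noiseless measurements.

**Algorithm 1** List recovery and selection

**Input:** noisy data $y$, with parts $y^0$ from (a) and $y^\pm$ from (b).

1. Set $\hat t=(y^+-y^-)/2$. Discard check $i$ if $\max(y_i^+,y_i^-)>2L$. If more than $N/q^3$ checks are discarded, set $\mathcal L=\{\beta\mathbf 1\}$ and go to Line 5.
2. In each block that retains all its local checks, compute the affine space of Lemma IV.4 from $y^0$ and $\hat t$. In the other blocks, take all of $\mathbb R^{q^2}$. Call the product $u_0+U_0$.
3. Let $G_I$ consist of the retained rows of $G$. Split $U_0=U_1\oplus U_2$ orthogonally, with $U_1$ spanned by the right singular vectors of $G_I|_{U_0}$ whose singular values are at most $c_0$. Let $u_1$ minimize $\|G_Iu-\hat t_I\|$ over $u_0+U_2$. Set $W=u_1+U_1$.
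4. Draw $K$ by Lemma IV.1, with $V=U_1$ and $k=\dim U_1$. For each $s\in\{\pm1\}^K$, find the point of $W$ equal to $s\circ y^0_K$ on $K$, and project it onto $\mathcal C$. These points form $\mathcal L$.
5. Choose $\hat w\in\mathcal L$ minimizing $\|Y(\hat w)-y\|$.

**Output:** $\hat x=E^T\hat w/\sqrt N$.

We will see that $\dim U_1<q^2$. For fixed $q$, the cost is therefore one singular value decomposition and $O(n^3)$ further operations. Trying every possible $K$ in Line 4 gives a deterministic algorithm with running time $n^{O(q^2)}$.

## IV. Analysis

### A. Assumptions

(a) Subsections B and C allow either field and concern noiseless data. We write $d$ for the real dimension of $\mathbb F^n$, so $d=n$ or $d=2n$.

(b) Subsections D and E concern real signals, arbitrary noise and large $n$. Positive constants $C,c$ may depend on the fixed parameters, but not on $n$.

(c) Running times refer to exact real arithmetic, with square roots and singular value decomposition available.

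All norms are Euclidean or spectral, and $\circ$ is the entrywise product.

### B. Cancelling the reference

Expanding the squared magnitudes shows that $u+h$ and $u-h$ have the same measurements exactly when

$$\operatorname{Re}\big[\overline{(Au+b)_i}\,(Ah)_i\big]=0\quad\text{for all }i. \tag{3}$$

This is a real-linear system in $h$, and each zero entry of $Au+b$ removes one equation. We therefore ask how much signal energy it takes to cancel $k$ entries of the reference.

**Lemma IV.1.** *Let $V\subseteq\mathbb F^m$ be a subspace of dimension $n$, and let $0\le k\le n$. There is a random set $K$ of $k$ coordinates, whose law depends only on $V$ and $k$, such that restriction $V\to\mathbb F^K$ is onto and the following holds. For every $b\in\mathbb F^m$ there is a random $v\in V$ with $(v+b)_K=0$ and*

$$\mathbb E\|v\|^2\le\frac{k}{n+1-k}\,\|b\|^2 .$$

*Proof:* Start from $V_0=V$ and $w_0=b$. At step $j=0,\dots,k-1$, let $P_j$ be the orthogonal projector onto $V_j$, and put $p_i=(P_j)_{ii}=\|P_j\mathbf e_i\|^2$. Draw $i$ with probability $p_i/(n-j)$, add it to $K$, and set

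$$\delta_j=-\frac{(w_j)_i}{p_i}P_j\mathbf e_i,\qquad w_{j+1}=w_j+\delta_j,\qquad V_{j+1}=\{z\in V_j:z_i=0\}.$$

The dimension drops by one at each step, which gives surjectivity. Each step cancels coordinate $i$ and preserves the earlier zeros. Since $\delta_j\in V_j$ and $\delta_j\perp V_{j+1}$, the increments are mutually orthogonal.

Conditionally on the past,

$$\mathbb E\,\delta_j=-\frac{P_jw_j}{n-j},\qquad \mathbb E\|\delta_j\|^2\le\frac{\|w_j\|^2}{n-j}.$$

The cross term in $\|w_j+\delta_j\|^2$ thus has nonpositive mean, so $\mathbb E\|w_{j+1}\|^2\le\frac{n+1-j}{n-j}\mathbb E\|w_j\|^2$. By induction, $\mathbb E\|w_j\|^2\le\frac{n+1}{n+1-j}\|b\|^2$. For $v=\sum_j\delta_j$ we obtain

$$\mathbb E\|v\|^2\le\sum_{j=0}^{k-1}\frac{(n+1)\|b\|^2}{(n+1-j)(n-j)}=\frac{k}{n+1-k}\|b\|^2.\qquad\blacksquare$$

### C. The exact trade-off

The lemma is sharp when $V=\mathbf 1^\perp\subset\mathbb R^{n+1}$ and $b=\mathbf 1$. This suggests spending nearly all the energy on such a simplex, and adding weak rows to remove the remaining ambiguities. Define

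$$R(m)=\frac{d+n-m}{m-d+1}.$$

**Theorem IV.2.** *For either field and $d\le m\le d+n$, the infimum of $\sigma_*(A,b)^2$ over all designs with $m$ rows equals $R(m)$.*

*Proof: Lower bound.* We may assume $m<d+n$. Apply Lemma IV.1 to the range of $A$, with $k=m-d+1$. It gives $u$ such that $Au+b$ has at least $k$ zeros and $\|Au\|^2\le\|b\|^2/R(m)$. At most $d-1$ equations remain in (3), so there is a solution $h\ne0$. If $\sigma^2<R(m)$, then $u\pm th\in\Omega_\sigma$ for small $t>0$, and injectivity fails.

*Real upper bound.* For $m=n$, take $A=I$ and $b=\mathbf 1$. Then $\Omega_{\sqrt n}$ is the unit ball, on which $|x+\mathbf 1|=x+\mathbf 1$.

Now let $m=n+j$ with $1\le j\le n$, so that $R(m)=(n-j)/(j+1)$. Fix $\sigma>\sigma_0>\sqrt{R(m)}$. Let $E_0$ map $\mathbb R^n$ isometrically onto $\mathbf 1^\perp\subset\mathbb R^{n+1}$. Let $D_{li}=i^l$ for $1\le l\le j-1$ and $1\le i\le n+1$. Set

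$$A=\begin{bmatrix}E_0\\ \tau DE_0\end{bmatrix},\qquad b=\begin{bmatrix}\mathbf 1\\ \tau M\mathbf 1\end{bmatrix}.$$

Choose $M$ so that $DE_0x+M\mathbf 1\ge0$ on the ball $\mathcal B=\{\|x\|^2\le(n+1)/\sigma_0^2\}$. Since $\|Ax\|\ge\|x\|$, a small enough $\tau>0$ then gives $\Omega_\sigma\subseteq\mathcal B$.

Suppose that $u\pm h\in\mathcal B$ have equal measurements and $h\neq0$. The lower rows give $DE_0h=0$, and also $\mathbf 1^TE_0h=0$. These are $j$ Vandermonde equations, so $E_0h$ has at least $j+1$ nonzero entries. By (3), the vector $z=E_0u+\mathbf 1$ vanishes at those entries. Cauchy–Schwarz gives

$$(n+1)^2=\Big(\sum_i z_i\Big)^2\le(n-j)\|z\|^2\le(n-j)(n+1)(1+\sigma_0^{-2}).$$

This rearranges to $\sigma_0^2\le R(m)$, a contradiction. Hence $\sigma_*\le\sigma$.

*Complex upper bound.* The complex value of $R(m)$ equals the real value of $R(m-n)$. For $\sigma>\sigma_0>\sqrt{R(m)}$, take a real design $(A,b)$ with $m-n$ rows that is injective on its real set $\Omega_{\sigma_0}$. For $n$ linearly independent rows $a_l^T$ of $A$, append the measurements $\tau|a_l^Tx+b_l+\mathrm i|$. The identity

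$$|a_l^Tx+b_l+\mathrm i|^2-|a_l^Tx+b_l|^2=2a_l^T\operatorname{Im}x+1$$

determines $\operatorname{Im}x$, and then the original readings determine $|A\operatorname{Re}x+b|$. For small $\tau$, every $x$ in the new $\Omega_\sigma$ satisfies $\sigma_0\|A\operatorname{Re}x\|\le\sigma_0\|Ax\|\le\|b\|$. So $\operatorname{Re}x$ is determined as well. $\blacksquare$

If $m<d$, then (3) has a nonzero solution at $u=0$, and no reference suffices. Solving $R(m)<\sigma^2$ now shows that the least number of measurements for injectivity on $\Omega_\sigma$ is

$$d+\Big\lfloor\frac{n+1}{1+\sigma^2}\Big\rfloor,$$

or possibly one fewer when the fraction is an integer.

To measure the failure below this count, let $\Delta_\sigma(A,b)$ be the largest value of $\sigma\|A(x-x')\|/(2\|b\|)$ over pairs in $\Omega_\sigma$ with equal measurements. This is their distance at the detector, as a fraction of the diameter of $A\Omega_\sigma$.

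**Corollary IV.3.** *For $d\le m\le d+n-2$,*

$$1-\frac{\sigma^2}{R(m+1)}\ \le\ \inf_{A,b}\Delta_\sigma(A,b)^2\ \le\ \Big(1-\frac{\sigma^2}{R(m)}\Big)_+ .$$

*Proof:* For the left inequality, assume $\sigma^2<R(m+1)$ and cancel $m-d+2$ entries, with $\|Au\|^2\le\|b\|^2/R(m+1)$. At most $d-2$ equations remain in (3), so we can also impose $\operatorname{Re}\langle Au,Ah\rangle=0$. Scale $h$ until $\|Au\|^2+\|Ah\|^2=\|b\|^2/\sigma^2$.

For the right inequality, let $u\pm h\in\Omega_\sigma$ be distinct and have equal measurements. Then so do $u\pm th$ for every $t$, which forces $\|Au\|\ge\|b\|/\sigma_*$. The parallelogram law gives $\|Ah\|^2\le\|b\|^2(\sigma^{-2}-\sigma_*^{-2})$. Now apply Theorem IV.2. $\blacksquare$

### D. List recovery

We turn to Algorithm 1. The local checks confine the signal, up to noise, to a space of dimension at most $2N/q$. The global checks then reduce this dimension to a constant.

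**Lemma IV.4.** *There are $H\in\mathbb R^{q\times q^2}$ and $C$ with the following property. From any $z\in\mathbb R^{q^2}$ and $t\in\mathbb R^q$, one can compute in $O_q(1)$ operations a $q$-dimensional affine space $U$ such that*

$$\operatorname{dist}(s\circ z,U)\le C\|H(s\circ z)-t\|\qquad\text{for all } s\in\{\pm1\}^{q^2}.$$

*Proof:* Consider the orthogonal projectors of rank $q+1$ whose range is spanned by $p_1\circ z,\dots,p_{q+1}\circ z$, for some $z$ and some $p_j\in\{0,\pm2\}^{q^2}$. They form a finite union of rational images of open semialgebraic subsets of $\mathbb R^{q^2}$. Neither semialgebraic maps nor closure increase dimension [12, Sec. 2.8]. Their compact closure $\mathcal P$ thus has dimension at most $q^2$.

The pairs $(P,H)$ with $P\in\mathcal P$ and $HP=0$ then form a semialgebraic set of dimension at most $q^2+q(q^2-q-1)<q^3$. So some $H$ belongs to no such pair. By compactness, $\|HP\|\ge c$ for all $P\in\mathcal P$.

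Given $z$ and $t$, let $s_0$ minimize $\|H(s\circ z)-t\|$, and put $v_s=(s-s_0)\circ z$. Then $\|Hv_s\|\le2\|H(s\circ z)-t\|$. Starting from $V_0=\{0\}$, define

$$\lambda_j=\max_s\frac{\operatorname{dist}(v_s,V_{j-1})}{\|Hv_s\|},$$

with $0/0=0$ and infinite values allowed. Obtain $V_j$ by adjoining a maximizer to $V_{j-1}$. The $\lambda_j$ are nonincreasing. If some $\lambda_j$ with $j\le q+1$ is zero, any $q$-dimensional affine space containing $s_0\circ z+V_{j-1}$ will do.

Otherwise, let $f_1,\dots,f_{q+1}$ be the Gram–Schmidt basis of the maximizers. If $\lambda_j=\infty$, then $H$ vanishes on $V_j$. If $\lambda_j<\infty$, the $j$th maximizer $v$ satisfies $|\langle v,f_i\rangle|\le\lambda_i\|Hv\|$ for $i\le j$, with equality at $i=j$. Applying $H$ to the expansion of $v$ gives

$$\lambda_j\|Hf_j\|\le1+\sum_{i<j,\ \lambda_i<\infty}\lambda_i\|Hf_i\|.$$

By induction, $\|Hf_j\|\le2^{j-1}/\lambda_j$. The projector onto $V_{q+1}$ belongs to $\mathcal P$, so

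$$c\le\sum_j\|Hf_j\|\le2^{q+1}/\lambda_{q+1}.$$

Thus $\lambda_{q+1}\le 2^{q+1}/c$, and $U=s_0\circ z+V_q$ has the required property. $\blacksquare$

**Lemma IV.5.** *Fix an integer $r\ge1$ and $a,\rho>0$ with $r\rho>a$. Let $\mathcal F$ be a family of $N\times r$ matrices with orthonormal columns. Suppose that for each $t\in(0,1)$ it contains a $t$-net of size at most $2^N(6/t)^{aN}$. Let $G$ have $N$ columns, at most $2N$ rows, and i.i.d. $\mathcal N(0,1/N)$ entries. For some $c=c(r,a,\rho)>0$, with probability tending to one,*

$$\|G\|\le3,\qquad \|G_IF\|>c\quad\text{for all }F\in\mathcal F\text{ and all row sets with }|I|\ge\rho N.$$

*Proof:* The standard Gaussian norm bound gives $\|G\|\le3$ except with exponentially small probability. On that event, a violation of the second property gives $\|G_IF'\|\le4c$ for some $F'$ in a $c$-net. For fixed $I$ and $F'$, the entries of $G_IF'$ are i.i.d. Apply $\Pr(\chi_k^2\le\delta^2k)\le(\delta\sqrt{\mathrm e})^k$ to each column and take a union bound. For small $c$, the failure probability is at most

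$$\Big[8\,(6/c)^a\big(4c\sqrt{\mathrm e/\rho}\big)^{r\rho}\Big]^N\le2^{-N}.\qquad\blacksquare$$

We now choose $G$. Any space $U_0$ produced by Line 2 is a product of $q$-dimensional subspaces and at most $N/q^3$ whole blocks. Hence $\dim U_0\le2N/q$. Let $\mathcal F$ consist of all orthonormal $q^2$-frames in all such products.

Each frame is $F_1F_2$, where $F_1$ is a block-diagonal orthonormal basis of the product, equal to the identity on whole blocks, and $F_2$ has orthonormal columns. There are at most $2^N$ choices of whole blocks. For each choice, $F_1$ has at most $qN$ free entries and $F_2$ has at most $2qN$. A subset of a unit ball in a $k$-dimensional normed space contains a $t/2$-net of size at most $(6/t)^k$. So Lemma IV.5 applies with $r=q^2$, $a=3q$ and $\rho=5/q$. Fix a matrix $G$ satisfying its conclusion, and let $c_0$ be its constant.

**Lemma IV.6.** *For a sufficiently large constant $L$, every $w\in\mathcal C$ and every noise vector $e$, the list in Algorithm 1 satisfies*

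$$|\mathcal L|\le2^{q^2},\qquad \mathbb E\operatorname{dist}(w,\mathcal L)\le C\|e\|.$$

*The union $\mathcal L^*$ of all its possible values satisfies $|\mathcal L^*|\le(2N)^{q^2}$ and $\operatorname{dist}(w,\mathcal L^*)\le C\|e\|$.*

*Proof: Line 1.* Put $t=Bw$ and $\eta_i=\max(|e_i^+|,|e_i^-|)$. Without noise, $\hat t_i$ is $t_i$ clipped to $[-L,L]$, and the larger of the two readings is $|t_i|+L$. A retained check therefore has $|t_i|\le L+\eta_i$, and so $|\hat t_i-t_i|\le2\eta_i$.

A discarded check has $|t_i|+\eta_i>L$, so at most $2(\|t\|^2+\|e\|^2)/L^2$ are discarded. Since $\|t\|^2\le CN$, we can choose $L$ to make this at most $N/q^3$ whenever $\|e\|^2\le N$. The early exit thus occurs only when $\|e\|>\sqrt N\ge\|w-\beta\mathbf 1\|$, in which case the lemma holds.

*Line 2.* Let $\tilde w=\operatorname{sign}(w)\circ y^0$, with $\operatorname{sign}(0)=1$. Then $\|\tilde w-w\|\le\|e\|$, so $\tilde w$ fits the retained checks to within $C\|e\|$. Squaring the bound of Lemma IV.4 and summing over blocks gives $p\in u_0+U_0$ with $\|p-\tilde w\|\le C\|e\|$.

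*Line 3.* Since $|I|\ge5N/q$, the choice of $G$ gives $\dim U_1<q^2$. Write $p=u_1+v_1+v_2$ with $v_i\in U_i$. Both $G_Iu_1-\hat t_I$ and $G_Iv_1$ are orthogonal to $G_IU_2$. Therefore

$$c_0\|v_2\|\le\|G_Ip-\hat t_I\|\le C\|e\|,$$

and $p'=u_1+v_1\in W$ is within $C\|e\|$ of $\tilde w$.

*Line 4.* Apply Lemma IV.1 to the vector $p'-\tilde w$. It gives $v\in U_1$ with $\mathbb E\|v\|^2\le q^2\|p'-\tilde w\|^2$, such that $p'+v$ agrees with $\tilde w$ on $K$. Restriction to $K$ is a bijection on $W$, so $p'+v$ is one of the enumerated points. Projection onto $\mathcal C$ does not increase its distance from $w$. There are at most $N^{q^2}$ possible sets $K$, which gives the claims about $\mathcal L^*$. $\blacksquare$

### E. Selection

It remains to show that a candidate which fits the data is close to the signal. This is where the strength of the reference enters.

**Theorem IV.7.** *Fix $\sigma,\varepsilon>0$. For all large $n$ there are real designs satisfying*

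$$\|x\|\le\|Ax\|\le(1+\varepsilon)\|x\|\ \text{ for all }x,\qquad\|b\|\le\sigma, \tag{4}$$

*for which Algorithm 1, applied to (1) after rescaling, has the following guarantees.*

*(i) With one design and $m\le\big(1+\frac1{1+\sigma^2}+\varepsilon\big)n$, we have $\mathbb E\|\hat x-x\|\le C\|e\|$ for all $\|x\|\le1$ and all $e$.*

*(ii) With a random design and $m\le(1+\varepsilon)n$, for each fixed $\|x\|\le1$ the same bound holds for all $e$, with probability at least $1-\exp(-cn)$ over the design.*

*The expectation is over $K$, and is not needed for the deterministic version.*

*Proof:* Choose $\beta<\sigma$ with $\theta\le1/(1+\sigma^2)+\varepsilon/3$, and $q\ge\max(6,57/\varepsilon)$. The number of rows is at most $(1+\theta+19/q)N+1$, which meets the bound in (i) for large $n$.

Multiply group (a) by $N^{-1/2}$ and the other groups by $\tau N^{-1/2}$. Then $\|x\|^2\le\|Ax\|^2\le(1+C\tau^2)\|x\|^2$ and $\|b\|^2\le\beta^2+C\tau^2$. A small constant $\tau$ gives (4). It now suffices to prove $\mathbb E\|\hat w-w\|\le C\|e\|$ in the units of Section III.

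We will show that

$$\|w-w'\|\le C\,\Gamma\quad\text{for all }w'\in\mathcal C,\qquad \Gamma:=\|Y(w)-Y(w')\|. \tag{5}$$

Since $Y$ is $C$-Lipschitz, (5) and Line 5 give

$$\|\hat w-w\|\le C\big(\|Y(\hat w)-y\|+\|e\|\big)\le C'\big(\operatorname{dist}(w,\mathcal L)+\|e\|\big),$$

and Lemma IV.6 completes the proof. Below, $u=(w+w')/2\in\mathcal C$ and $h=(w-w')/2$, so $\|h\|\le\sqrt N$. We use the scalar identity

$$\big||a+a'|-|a-a'|\big|=2\min(|a|,|a'|). \tag{6}$$

*Proof of (5) in case (i).* Choose $G'$ by Lemma IV.5, with $r=1$, $a=\theta+3/q$, $\rho=\theta+4/q$, and $\mathcal F$ the unit vectors having at most $aN$ nonzero entries. Take $L^2\ge18q(1+\beta^2)$.

Let $T_1=\{i:|u_i|\le\beta/q\}$. By (2) and Cauchy–Schwarz,

$$\beta N\le\beta N/q+\sqrt{(N-|T_1|)(1+\beta^2)N},$$

so $|T_1|\le(\theta+2/q)N$. The set $T=T_1\cup\{i:h_i^2>q\}$ therefore has size at most $aN$. Outside $T$ we have $\min(|u_i|,|h_i|)\ge\min(1,\beta q^{-3/2})|h_i|$. Applying (6) to the direct readings gives $\|h_{T^c}\|\le C\Gamma$.

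By (2) and $\|G'\|\le3$, at most $N/q$ rows have $|(G'w)_i|>L$ or $|(G'w')_i|>L$. On the remaining set $I$, of size at least $\rho N$, the selectors differ by exactly $2G'_Ih$. Hence

$$c\|h_T\|\le\|G'_Ih_T\|\le\Gamma/2+3\|h_{T^c}\|\le C\Gamma .$$

This proves (5) for every $w\in\mathcal C$.

*Proof of (5) in case (ii).* Let $G'$ instead have only $N/q$ rows, with fresh i.i.d. $\mathcal N(0,1/N)$ entries. Replace it by zero in the exponentially unlikely event that $\|G'\|>3$. The total number of rows is $(1+15/q)N\le(1+\varepsilon)n$. Write $Z(w)=|G'w+L\mathbf 1|$.

Fix $w'$. By symmetry, a Gaussian row $g$ satisfies both $\langle g,u\rangle\ge0$ and $|\langle g,h\rangle|\ge\|h\|/(2\sqrt N)$ with probability at least $0.3$. By (6), its two readings then differ by at least $\|h\|/\sqrt N$. Hoeffding's inequality shows that at least a quarter of the rows do so, except with probability $\exp(-cN)$. In that case

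$$\|Z(w)-Z(w')\|\ge\|w-w'\|/(4\sqrt q). \tag{7}$$

Let $\mathcal L^*$ be computed from the noiseless readings (a) and (b) of $w$. It has polynomial size and does not depend on $G'$. So (7) holds on all of $\mathcal L^*$ with the stated probability.

For an arbitrary $w'\in\mathcal C$, these same data are readings of $w'$ with noise of norm at most $\Gamma$. Lemma IV.6 gives $w''\in\mathcal L^*$ with $\|w'-w''\|\le C\Gamma$. By (7),

$$\|w-w''\|\le4\sqrt q\,\big(\Gamma+3\|w'-w''\|\big)\le C\Gamma,$$

and (5) follows. $\blacksquare$

Both leading constants are optimal. Under (4), the unit ball contains $\Omega_\sigma$, so Theorem IV.2 forces $m\ge n+(n-\sigma^2)/(1+\sigma^2)$ in (i). In (ii), even linear measurements require $m\ge n$.

The upper bounds transfer to a structured set $S$. Suppose that a linear sketch $\Phi$ with a large number $M$ of rows maps $S$ into the unit ball and has a stable decoder on $S$. Applying Theorem IV.7 to $\Phi x$ gives stable recovery of each fixed $x\in S$, with high probability, from $(1+\varepsilon)M$ magnitudes. It gives stable recovery of all of $S$ from $(1+\frac1{1+\sigma^2}+\varepsilon)M$ magnitudes. We do not claim that these counts are optimal for every $S$.

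## V. Random references

We close by comparing the random designs of [1] with the optimum. That model allows any reference distribution of mean zero and variance one. For uniform recovery the choice matters, because small entries of $b$ are cheap to cancel.

**Proposition V.1.** *Let $A$ have i.i.d. real standard Gaussian entries. Independently, let $b$ have i.i.d. real entries of mean zero and variance one. Suppose that $m/n\to\alpha\in(1,2)$. Let $Q$ be the quantile function of $b_1^2$, and assume $\mu=\int_0^{1-1/\alpha}Q(t)\,dt>0$. Then, with errors tending to zero in probability,*

$$\frac{2-\alpha}{\mu}-o(1)\le\sigma_*(A,b)^2\le\frac1\mu+o(1).$$

*Proof:* Put $k=m-n+1$. Almost surely, any $n$ rows of $A$ are independent. So (3) has a nonzero solution exactly when $Au+b$ has at least $k$ zeros, and $\|b\|^2/\sigma_*^2$ is the minimum of $\|Au\|^2$ over such $u$.

Let $K$ index the $k$ smallest values of $|b_i|$. The minimum is at least $\|b_K\|^2$. Convergence of empirical quantiles and the law of large numbers give $\|b_K\|^2/\|b\|^2\to\mu$. This proves the upper bound.

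For the lower bound, condition on $b$ and cancel the entries in $K$. By rotation invariance within these coordinates, we may assume $b_K=\|b_K\|\mathbf e_1$. The vectors in the range of $A$ that vanish on the other $k-1$ coordinates of $K$ form a uniformly random subspace $V'$. It has dimension $2n-m$ in a coordinate space of dimension $n$. The least cost of cancellation is $\|b_K\|^2/\|P_{V'}\mathbf e_1\|^2$, and $\|P_{V'}\mathbf e_1\|^2\to2-\alpha$ in probability. $\blacksquare$

For random signs, $\mu=1-1/\alpha$. For a Gaussian reference, $Q(t)\sim\pi t^2/2$ near zero, so $\mu\sim\frac\pi6(\alpha-1)^3$ as $\alpha\downarrow1$. In this limit, random signs need $\sigma^2\sim1/(\alpha-1)$, which matches Theorem IV.2. A Gaussian reference needs $\sigma^2\sim6/(\pi(\alpha-1)^3)$.

The table evaluates the large-$n$ formulas for $\sigma_*^2$, with the Gaussian-reference bounds rounded outward.

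| $m/n$ | Optimal design | Gaussian $A$, random signs $b$ | Gaussian $A$, Gaussian $b$ |
|---|---|---|---|
| 1.5 | 1 | 1.5 to 3 | 24 to 50 |
| 1.25 | 3 | 3.75 to 5 | 176 to 236 |
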